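# Limits of Aggressive Gains in the Monotone Cyclic Seesaw Process

Claude

*Autonomous unpublished manuscript*

**Abstract** In the seesaw (two-block cyclic) form of steepest descent, two subvectors are updated in turn, and an update is kept only if it lowers the loss. Spall observed numerically that this process tolerates larger gains than the full-vector method and converges faster. He asked whether this is a general property and which gains are best. We answer both questions, in the worst-case sense, for unconstrained smooth strongly convex losses. Let $\kappa$ be the condition number, and let the curvature within each subvector vary by a relative amount of at most $\varepsilon$. With the best loss-reducing gains, the number of updates needed to halve the excess loss has exact order $\sqrt\kappa+\varepsilon\kappa$. A constant gain attains this order. For each $\kappa$ and $\varepsilon$, the lower bound holds on a single function of six variables for all loss-reducing gains, even gains chosen with complete knowledge of the function. Thus, for fixed $\varepsilon>0$, no such gain rule improves on the order $\kappa$. On quadratic losses, seesaw with loss-reducing gains can need at least order $\kappa^{2/3}$ updates, whereas the full-vector method, under the same acceptance test, needs only $O(\sqrt\kappa\log\kappa)$.

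**Keywords** Cyclic optimization · Block coordinate descent · Steepest descent · Gain selection · Over-relaxation · Lower bounds

## 1 Introduction

The seesaw process of Spall [1] splits a parameter vector into two subvectors and improves them alternately. A candidate value for a subvector is accepted only if it reduces the loss. In the experiments of [1], the candidates come from steepest descent, and seesaw with tuned gains (step sizes) is more accurate than the standard full-vector method by many orders of magnitude. The explanation offered there is that seesaw remains stable under more "aggressive" gains. That paper closes by asking whether the faster convergence is general, how the two rates compare in theory, and whether there are best gains.

These questions cannot be settled by analyzing one gain rule at a time. Gains may be constant, scheduled, random, or found by a line search. A step that makes little progress may also prepare a very productive later step. We therefore determine what the best of *all* gain sequences can do, subject to the acceptance test.

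The answer depends on the condition number $\kappa$ and on the relative spread $\varepsilon$ of the curvature within a subvector. For smooth strongly convex losses, the best gains halve the excess loss in a worst-case number of updates of order

$$\sqrt\kappa+\varepsilon\kappa .$$

Aggressive gains thus give a square-root acceleration when each subproblem is almost perfectly scaled. When $\varepsilon$ is any fixed positive number, they can save only a constant factor. We also show that, on quadratic losses and with the acceptance test imposed on both methods, the best seesaw is slower in the worst case than the best standard method by a power of $\kappa$.

## 2 Background and Related Literature

Write $\theta=(x,y)\in\mathbb R^p$, where $x$ and $y$ are the two subvectors. For $\kappa\ge2$ and $0\le\varepsilon\le1$, let $\mathcal F(\kappa,\varepsilon)$ be the class of differentiable losses $L$, in any finite dimension, satisfying:

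- **(A1)** $L$ is $(1/\kappa)$-strongly convex.
- **(A2)** With either subvector held fixed, $L$ is a $(1-\varepsilon)$-strongly convex function of the other, with a 1-Lipschitz gradient.

The Lipschitz constant 1 is a normalization, obtained by rescaling each subvector. The choice $\varepsilon=1$ puts no restriction on the spread of curvature. We denote the minimizer by $\theta^*$ and the minimum by $L^*$. Standard inequalities for smooth convex functions are used as in Nesterov [2, Sect. 2.1].

The closest positive results concern quadratic losses with $\varepsilon=0$. Seesaw is then two-block successive over-relaxation, whose square-root acceleration is due to Young [3]. Peng and Yin [4] find the optimal pair of constant gains in this case. For general smooth strongly convex losses, Beck and Tetruashvili [5] obtain the unaccelerated order $\kappa$ with conservative gains. Sun and Ye [6] and Kamri et al. [7] give lower bounds for cyclic methods with gains fixed in advance. Alternating methods can also be accelerated by adding momentum (Guminov et al. [8]), which takes them outside the process studied here.

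More is known about gain selection for the full vector. Chebyshev gains give the order $\sqrt\kappa$ on quadratics (Young [9]). The silver gains of Altschuler and Parrilo [10] give about $\kappa^{0.786}$ on smooth strongly convex losses. Liu and Ye [11] and Jeong and Hong [12] show that the silver exponent is optimal among predetermined schedules, in the strongly convex and convex settings, respectively. These works do not impose an acceptance test. The classical lower bound that covers adaptive methods [2, Sect. 2.1] has order $\sqrt\kappa$ and requires high dimension. Our main lower bound has order $\kappa$, holds in dimension six, and does not limit the information available to the gain rule.

Our proofs use three older ideas. The summation in Theorem 3.1 is a discrete form of the virial identity of mechanics. Following the drift of steepest descent across the spectrum of a quadratic goes back to Akaike [13]; see Raydan and Svaiter [14] for relaxed steps. Lemma 3.1 is a perturbation-stable version, in a special case, of the finite length of gradient trajectories (Łojasiewicz [15]).

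## 3 Algorithm and Rate Analysis

### 3.1 Seesaw Steepest Descent

A *run* is a sequence $\theta_0,\theta_1,\ldots$ in which each subiteration has one of the forms

$$\theta_{t+1}=\bigl(x_t-a_t\nabla_xL(\theta_t),\,y_t\bigr)\qquad\text{or}\qquad\theta_{t+1}=\bigl(x_t,\,y_t-a_t\nabla_yL(\theta_t)\bigr). \tag{1}$$

The gains $a_t$ are arbitrary real numbers, and the subvectors may be taken in any order. Put $E_t=L(\theta_t)-L^*$. A *descent run* is a run with $E_{t+1}\le E_t$ for all $t$. Steps 1a and 1b of [1, Sect. 3.1], with steepest descent candidates, always produce a descent run. A rejected candidate amounts to a zero gain.

Let $N(\kappa,\varepsilon)$ be the least $n$ such that, for every $L\in\mathcal F(\kappa,\varepsilon)$ and every $\theta_0$, *some* descent run has $E_n\le E_0/2$. The run may depend on $L$ and $\theta_0$ in any way. A lower bound on $N$ therefore applies to every gain rule, even if rejected candidates and line searches cost nothing.

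### 3.2 Rate with a Constant Aggressive Gain

We begin with the upper bound, which is global and does not require a quadratic loss.

**Theorem 3.1** *Let $L\in\mathcal F(\kappa,\varepsilon)$ and $s=\min\{1,\varepsilon+\kappa^{-1/2}\}$. Update the two subvectors alternately with the constant gain $a=2-s$. Then every subiteration that changes $\theta$ strictly reduces $L$, and*

$$E_n\le 2^{-\lfloor n/n_0\rfloor}E_0,\qquad n_0=\bigl\lceil200(\sqrt\kappa+\varepsilon\kappa)\bigr\rceil .$$

*Proof* Translate so that $\theta^*=0$. Let $\xi_t$ be the subvector of $\theta_t$ that is updated at subiteration $t$. Let $p_t$ and $q_t$ be the gradients with respect to that subvector just before and just after the update. The step is $d_t=-ap_t$.

By (A2), $E_t-E_{t+1}\ge a(1-a/2)\|p_t\|^2\ge s\|p_t\|^2/2$. This proves the descent claim. Together with (A1) and (A2), it also gives

$$\sum_t\|p_t\|^2\le\frac{2E_0}{s},\qquad\|p_t\|^2\le2E_0,\qquad\|\xi_t\|^2\le2\kappa E_0. \tag{2}$$

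As a function of the active subvector, $\frac12\|\cdot\|^2-L$ has an $\varepsilon$-Lipschitz gradient. Hence $\|q_t-p_t-d_t\|\le\varepsilon\|d_t\|$. Cocoercivity gives $\|q_t-p_t\|^2\le(q_t-p_t)^Td_t$. Since $a\le2$ and $\varepsilon\le s$, these two facts imply

$$\|p_t+q_t\|\le3s\|p_t\|,\qquad\|q_t\|\le\|p_t\|. \tag{3}$$

For $t\ge1$, the two parts of $\nabla L(\theta_t)$ are $p_t$ and $q_{t-1}$. By convexity,

$$E_t\le p_t^T\xi_t+q_{t-1}^T(\xi_{t-1}+d_{t-1}).$$

Sum over $1\le t\le n$, and apply (2), (3), and the Cauchy–Schwarz inequality:

$$\begin{aligned}nE_n&\le\sum_{t=1}^{n-1}(p_t+q_t)^T\xi_t+q_0^T\xi_0+p_n^T\xi_n+\sum_{t=0}^{n-1}q_t^Td_t\\&\le\bigl(6\sqrt{s\kappa n}+4\sqrt\kappa+4/s\bigr)E_0.\end{aligned}$$

Because $1/s\le\sqrt\kappa\le s\kappa$, we obtain $E_n\le\bigl(6\sqrt{s\kappa/n}+8s\kappa/n\bigr)E_0$. This is at most $E_0/2$ for $n\ge200s\kappa$. Applying the same argument from each multiple of $n_0$ completes the proof. □

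### 3.3 Lower Bound for Arbitrary Gains

The next theorem is our main result.

**Theorem 3.2** *There is an absolute constant $c>0$ with the following property. For every $\kappa\ge2$ and $\varepsilon\in[0,1]$, there are a loss $L\in\mathcal F(\kappa,\varepsilon)$ on $\mathbb R^3\times\mathbb R^3$ and a point $\theta_0\ne\theta^*$ such that:*

*(a) Every descent run from $\theta_0$ with $E_n\le E_0/2$ satisfies $n\ge c(\sqrt\kappa+\varepsilon\kappa)$.*

*(b) Every run from $\theta_0$ with $E_n\le E_0/2$, whether or not it is a descent run, satisfies*

$$n(1+V)\ge c\,\varepsilon^2\kappa,\qquad\text{where }V=\frac1{E_0}\sum_{t<n}\max\{E_{t+1}-E_t,0\}.$$

*Remark 3.1* The loss is a narrow valley around the subspace $x=y$. Rapid travel along it requires a large displacement $u=x-y$ that is kept from step to step. A substantial step that keeps the size of $u$ is nearly the reflection $u\mapsto-u$. Such steps drive the line through $u$ toward a critical direction of the cross-section, whichever subvector is updated, and travel occurs nearly parallel to $u$. For a quadratic cross-section, the critical directions are eigenvectors and span the space. We construct a nearly round cross-section whose critical directions all lie in one plane, and we place the minimizer in the perpendicular direction.

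Two lemmas precede the proof. Let $e=(0,0,1)^T$. The notations $\lesssim$ and $O(\cdot)$ hide absolute constants only.

**Lemma 3.1** *There are even functions $h,\Psi:\mathbb R^3\to\mathbb R$ and a constant $\alpha_0>0$ with the following properties. The function $h$ is positively homogeneous of degree two and has a 1-Lipschitz gradient. The function $\Psi$ is Lipschitz, with $\Psi(0)=0$. Let $\tau(u)$ be the component of $\nabla h(u)$ orthogonal to $u$, with $\tau(0)=0$. Then, for all $u$ and all $0\le\alpha\le\alpha_0$,*

$$|e^Tu|\lesssim\|\tau(u)\|, \tag{4}$$

$$\Psi\bigl(u+\alpha\tau(u)\bigr)\ge\Psi(u)+\alpha\|\tau(u)\|. \tag{5}$$

*Proof* Let $P$ be the real projective plane, and let $[u]$ denote the line through $u$. The function $(u_1^2+2u_2^2+3u_3^2)/\|u\|^2$ on $P$ has exactly three critical points. They are the coordinate axes, and all are nondegenerate.

The arc $[(\cos\omega,\cos\omega,\sin\omega)]$, $0\le\omega\le\pi/2$, misses the first two axes. Extend its velocity to a smooth vector field supported near the arc. The flow of this field gives a diffeomorphism of $P$ that fixes the first two axes and sends $[(1,1,0)]$ to $[e]$. Composing our function with it gives a smooth function $w$ with exactly three critical points. All three are nondegenerate and *orthogonal to $e$*.

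Set $h(u)=\|u\|^2w([u])$ and $h(0)=0$. This function is continuously differentiable, and its second derivatives are bounded on $\mathbb R^3\setminus\{0\}$. After multiplying $w$ by a positive constant, $\nabla h$ is 1-Lipschitz.

Assume for now that $\|u\|=1$. Then $\tau=\tau(u)$ is the gradient of $u\mapsto w([u])$. Put $F_\alpha[u]=[u+\alpha\tau]$. This map moves $[u]$ by at most $\alpha\|\tau\|$. For sufficiently small $\alpha_0$, Taylor's theorem gives

$$w(F_\alpha[u])-w([u])\ge\tfrac12\alpha\|\tau\|^2. \tag{6}$$

Near a critical point $[v]$, with $\|v\|=1$, use the chart $\zeta\mapsto[v+\zeta]$, $\zeta\perp v$. Let $A$ be the Hessian of $w$ at $\zeta=0$, which is symmetric and invertible. Then

$$\tau=A\zeta+O(\|\zeta\|^2),\qquad F_\alpha(\zeta)=\zeta+\alpha A\zeta+O(\alpha\|\zeta\|^2).$$

Split $\zeta=\zeta_++\zeta_-$ along the positive and negative eigenspaces of $A$, and put $\varphi(\zeta)=\|\zeta_+\|-\|\zeta_-\|$. If $\alpha\|A\|\le1$, replacing $\zeta$ by $\zeta+\alpha A\zeta$ raises $\varphi$ by at least $\alpha\|\zeta\|/\|A^{-1}\|$. Also, $e^Tv=0$. Hence there is $c_1>0$ such that, on a small disc about each critical point,

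$$|e^Tu|\le\|\zeta\|\lesssim\|\tau\|,\qquad\varphi(F_\alpha\zeta)-\varphi(\zeta)\ge c_1\alpha\|\tau\|. \tag{7}$$

Choose the three discs so that their doubles have disjoint closures. Reduce $\alpha_0$ so that $F_\alpha$ maps each disc into its double. Extend $\varphi$ from the doubles to a Lipschitz function on $P$.

Outside the discs, $\|\tau\|$ is bounded below by a positive constant. With (7) and homogeneity, this proves (4). Now let $\psi=\varphi/c_1+Kw+K'$. For sufficiently large $K$,

$$\psi(F_\alpha[u])-\psi([u])\ge\alpha\|\tau\|\qquad\text{on all of }P.$$

Inside the discs this follows from (6) and (7). Outside them, the increase $K\alpha\|\tau\|^2/2$ from (6) dominates the change $O(\alpha\|\tau\|)$ in $\varphi/c_1$.

Choose $K'$ so that $\psi\ge0$, and define $\Psi(u)=\|u\|\psi([u])$ for general $u\neq0$, with $\Psi(0)=0$. This function is even and Lipschitz. Inequality (5) follows from homogeneity and $\|u+\alpha\tau(u)\|\ge\|u\|$. □

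Fix $h$ and $\Psi$ from now on. For $0\le\delta\le1/24$, define

$$r(u)=\tfrac12\|u\|^2+\delta h(u),\qquad\rho(u)=\sqrt{2r(u)}.$$

The function $r$ is $(1-\delta)$-strongly convex and has a $(1+\delta)$-Lipschitz gradient. It is also even and homogeneous of degree two. Therefore $\rho$ is a norm, and $(1-\delta)\|u\|^2\le\rho(u)^2\le(1+\delta)\|u\|^2$.

The second lemma bounds the movement along $e$ in one perturbed gradient step, whatever the gain.

**Lemma 3.2** *There are absolute constants $\delta_0\in(0,1/24]$ and $c_2,C_2>0$ such that the following holds for $0\le\delta\le\delta_0$. Let $u,b\in\mathbb R^3$ and $a\in\mathbb R$, and put $d=-a(\nabla r(u)+b)$ and $u'=u+d$. Then*

$$c_2\,\delta\,|e^Td|\le\Psi(u')-\Psi(u)+C_2D,\qquad\text{where }D=|\rho(u')-\rho(u)|+\|b\|. \tag{8}$$

*Proof* Since $\Psi$ is Lipschitz, (8) holds with suitable constants whenever $\|d\|\lesssim D$. We verify this bound in the first two of three cases.

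*Case 1: $\|u\|\le24\|b\|$.* Here $\|d\|\lesssim\rho(u)+\rho(u')\le2\rho(u)+|\rho(u')-\rho(u)|\lesssim D$.

*Case 2: $\|u\|>24\|b\|$ and $a\notin[3/2,3]$.* Write $\nabla r(u)+b=u+z$. Then $\|z\|\le\|u\|/12$, so $\rho(z)\le\rho(u)/6$. Since $u'=(1-a)u-az$,

$$\bigl|\rho(u')-|1-a|\rho(u)\bigr|\le|a|\rho(u)/6.$$

For the present values of $a$, we have $\bigl||1-a|-1\bigr|\ge|a|/3$. It follows that

$$|\rho(u')-\rho(u)|\ge|a|\rho(u)/6\ge\rho(d)/7.$$

*Case 3: $\|u\|>24\|b\|$ and $a\in[3/2,3]$.* Write $\nabla r(u)=mu+\delta\tau$, where $\tau=\tau(u)$. We have $|m-1|\le\delta$ and $\|\tau\|\le\|u\|$. With $k=am-1\in[1/4,3]$,

$$-u'=ku+a\delta\tau+ab. \tag{9}$$

By homogeneity and orthogonality, $\nabla r(ku)^T\tau=k\delta\|\tau\|^2$. The Lipschitz continuity of $\nabla r$ then gives

$$r(ku+a\delta\tau)=k^2r(u)+O(\delta^2\|\tau\|^2).$$

Take square roots, using $k\rho(u)\ge\|u\|/8\ge\|\tau\|/8$, and apply (9). This yields

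$$\rho(u')=k\rho(u)+O(\delta^2\|\tau\|+\|b\|).$$

Consequently, $|k-1|\,\|u\|\lesssim D+\delta^2\|\tau\|$. By (9), the point $-u'$ lies within $O(D+\delta^2\|\tau\|)$ of $u+a\delta\tau$.

Require $3\delta_0\le\alpha_0$. Since $\Psi$ is even and Lipschitz, (5) gives

$$\Psi(u')-\Psi(u)\ge\tfrac32\delta\|\tau\|-C\bigl(D+\delta^2\|\tau\|\bigr),$$

where $C$ does not depend on $\delta_0$. If also $\delta_0\le1/(2C)$, the right side is at least $\delta\|\tau\|-CD$. Finally, (4) gives

$$|e^Td|\le3\bigl(m|e^Tu|+\delta\|\tau\|+\|b\|\bigr)\lesssim\|\tau\|+\|b\|.$$

These two bounds prove (8). □

*Proof of Theorem 3.2* Let $\delta=\delta_0\varepsilon$ and $\nu=(1+\delta)/(\kappa-1)$, so that $\nu\le4/\kappa$. Consider

$$L(x,y)=r(x-y)+\frac\nu2\bigl(\|x\|^2+\|y\|^2\bigr),\qquad\theta_0=(e,e). \tag{10}$$

The loss $L/(1+\delta+\nu)$ is $(1/\kappa)$-strongly convex. Its curvature in either subvector lies between $1-2\delta$ and 1, so it belongs to $\mathcal F(\kappa,\varepsilon)$. Scaling a loss only rescales the gains, and we may therefore work with (10). Here $\theta^*=0$, $L^*=0$, and $E_0=\nu$.

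Take any run, and put $u_t=x_t-y_t$ and $d_t=u_{t+1}-u_t$. Both forms of (1) give

$$d_t=-a_t\bigl(\nabla r(u_t)+b_t\bigr),$$

where $b_t=\nu x_t$ if $x$ is updated and $b_t=-\nu y_t$ if $y$ is updated. The sum $x+y$ changes by $d_t$ in the first case and by $-d_t$ in the second.

If $E_n\le E_0/2$, then $\|x_n\|^2+\|y_n\|^2\le1$, and so $e^T(x_n+y_n)\le\sqrt2$. This quantity starts at 2. Hence

$$\sum_{t<n}|e^Td_t|\ge2-\sqrt2. \tag{11}$$

Next we bound the variation of $\rho_t=\rho(u_t)$. Put $I_t=\max\{E_{t+1}-E_t,0\}$. Direct expansion gives

$$E_{t+1}-E_t=r(u_{t+1})-r(u_t)+b_t^Td_t+\tfrac\nu2\|d_t\|^2.$$

Since $\|d_t\|\le2(\rho_t+\rho_{t+1})$, we get

$$\rho_{t+1}^2-\rho_t^2\le4\|b_t\|(\rho_t+\rho_{t+1})+2I_t.$$

It follows that

$$\rho_{t+1}-\rho_t\le J_t:=4\|b_t\|+\sqrt{2I_t}.$$

Indeed, this is immediate if $\rho_t+\rho_{t+1}\le\sqrt{2I_t}$, and otherwise it follows on dividing by $\rho_t+\rho_{t+1}$. Since $\rho_0=0$, we conclude that

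$$\rho_n\le\sum_{t<n}J_t,\qquad\sum_{t<n}|\rho_{t+1}-\rho_t|\le2\sum_{t<n}J_t.$$

Now sum (8) over $t<n$. The terms in $\Psi$ telescope, with $\Psi(u_0)=0$ and $\Psi(u_n)\lesssim\rho_n$. Together with (11), this gives $\delta\lesssim\sum_{t<n}J_t$. Moreover,

$$\|b_t\|^2\le2\nu E_t\le2\nu^2(1+V),\qquad\sum_{t<n}\sqrt{I_t}\le\sqrt{n\nu V}.$$

Therefore

$$\delta\lesssim n\nu\sqrt{1+V}+\sqrt{n\nu V}. \tag{12}$$

With $X=n\nu(1+V)$, inequality (12) implies $\delta\lesssim X+\sqrt X$. Thus $\delta^2\lesssim X$, which proves (b).

For a descent run, $V=0$, and (12) gives $\varepsilon\kappa\lesssim n$. In addition, $r(u_t)\le E_0=\nu$ for all $t$, so $\|d_t\|\lesssim\sqrt\nu$. Then (11) gives $\sqrt\kappa\lesssim n$. These two bounds prove (a). □

Theorems 3.1 and 3.2(a) together give the exact order.

**Corollary 3.1** *There are absolute constants $c,C>0$ such that, for all $\kappa\ge2$ and $0\le\varepsilon\le1$,*

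$$c(\sqrt\kappa+\varepsilon\kappa)\le N(\kappa,\varepsilon)\le C(\sqrt\kappa+\varepsilon\kappa).$$

*The upper bound is attained with a constant gain.*

There is a corresponding bound for the class of smooth convex losses.

**Corollary 3.2** *There is an absolute constant $c'>0$ such that, for every $n\ge1$, there are a convex loss on $\mathbb R^3\times\mathbb R^3$ satisfying (A2) with $\varepsilon=1$ and a point $\theta_0\ne\theta^*$ from which every descent run has $E_n\ge c'\|\theta_0-\theta^*\|^2/n$.*

*Proof* Apply Theorem 3.2(a) with $\varepsilon=1$ and $\kappa=\max\{2,2n/c\}$. Then $E_n>E_0/2$. For the normalized form of (10), $E_0=1/\kappa$ and $\|\theta_0-\theta^*\|^2=2$. □

### 3.4 Comments on the Theorem Conditions

The experiments in [1] compare constant gains, and in that comparison seesaw has a real advantage when $\varepsilon$ is small. The class $\mathcal F(\kappa,0)$ contains a quadratic with Hessian eigenvalues $1/\kappa$ and $2-1/\kappa$. On it, the standard method needs order $\kappa$ iterations in the worst case with any stable constant gain. Theorem 3.1 improves on this by a factor of order $\min\{\sqrt\kappa,1/\varepsilon\}$. Corollary 3.1 shows that no descent rule for seesaw has a better worst-case order.

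Some restriction on increases of the loss is necessary in Theorem 3.2. For (10), the gain $1/\nu$ sends $x$ to zero in one step. A further $O(\log\kappa)$ ordinary steps in $y$ then bring the loss below $E_0/2$. This run has $V=O(\kappa)$. For fixed $\varepsilon>0$, it attains the bound in (b) up to a logarithmic factor.

The lower bounds extend to any number $M\ge2$ of subvectors. It suffices to add a term $\frac12\|z\|^2$ for each further subvector $z$ and to start that subvector at zero.

## 4 Comparison with Standard Steepest Descent on Quadratic Loss Functions

### 4.1 Overview

We now let both methods vary their gains and impose the acceptance test on both. The comparison is made on the quadratic members of $\mathcal F(\kappa,1)$. Their Hessian eigenvalues lie in $[1/\kappa,2]$, because a positive semidefinite matrix with two diagonal blocks is bounded above by twice its block diagonal part. All statements assume exact arithmetic.

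### 4.2 The Standard Method

Chebyshev gains [9] need not reduce the loss at each step. The next result shows that, when they are tried in increasing order, a rejection can occur only after the loss is already small.

**Theorem 4.1** *Let $L\in\mathcal F(\kappa,1)$ be quadratic. Let $\sigma_1\ge\cdots\ge\sigma_n$ be the roots of the degree-$n$ Chebyshev polynomial for the interval $[1/\kappa,2]$. At iteration $j$, form the candidate $\theta-\sigma_j^{-1}\nabla L(\theta)$, and accept it if and only if it strictly reduces $L$. Then*

$$E_n\le16(\kappa+n)\exp\bigl(-4n/\sqrt{2\kappa}\bigr)E_0.$$

*In particular, a choice $n=O(\sqrt\kappa\log\kappa)$ halves the excess loss.*

*Proof* The polynomial $T(\lambda)=\prod_j(1-\lambda/\sigma_j)$ satisfies the classical Chebyshev bound

$$T(\lambda)^2\le B:=4\exp\bigl(-4n/\sqrt{2\kappa}\bigr)\qquad\text{on }[1/\kappa,2].$$

If every candidate is accepted, then $E_n\le BE_0$.

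Otherwise, let $j$ be the first rejected index. Decompose $E_{j-1}=\sum_\lambda\pi_\lambda$ into its nonnegative contributions from the Hessian eigenspaces. Put

$$z(\lambda)=\lambda/\sigma_j-1,\qquad Q(\lambda)=\prod_{i\ge j}(1-\lambda/\sigma_i).$$

The rejection and the Chebyshev bound give, respectively,

$$\sum_\lambda\bigl(1-z(\lambda)^2\bigr)\pi_\lambda\le0,\qquad\sum_\lambda Q(\lambda)^2\pi_\lambda\le BE_0. \tag{13}$$

Let $\eta=1/(2\kappa+2n)$. We claim that $\eta\le1-z^2+2Q^2$ on $[1/\kappa,2]$. This is clear if $z^2\le1-\eta$. If $z^2>1-\eta$, then $z>0$, because $z\ge-1+1/(2\kappa)$. Every factor of $Q$ then has modulus at least $z$. Hence $Q^2\ge z^2(1-\eta)^n\ge z^2/2$, and the claim follows.

Multiply the claim by $\pi_\lambda$, sum, and use (13). This gives $\eta E_{j-1}\le2BE_0$. Since $E_n\le E_{j-1}$, the proof is complete. □

### 4.3 The Seesaw Method

No descent run of seesaw matches this guarantee, even when both subproblems have condition number at most two.

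**Theorem 4.2** *For every $\kappa\ge2$, there are a quadratic $L\in\mathcal F(\kappa,1/2)$ in dimension $2\lceil\kappa^{1/3}\rceil$ and a point $\theta_0\ne\theta^*$ such that every descent run from $\theta_0$ with $E_n\le E_0/2$ satisfies $n\ge\kappa^{2/3}/72$.*

*Proof* Let $m=\lceil\kappa^{1/3}\rceil$, $\mu=1/\kappa$, and $\lambda_j=\frac12+\frac j{2m}$ for $1\le j\le m$. In this proof, $x_j$ and $y_j$ denote the components of $x,y\in\mathbb R^m$. Define

$$L=\sum_{j=1}^mL_j,\qquad L_j=\frac{\lambda_j-\mu}2(x_j-y_j)^2+\frac\mu2(x_j^2+y_j^2).$$

The Hessian in either subvector is $\operatorname{diag}(\lambda_j)$, so $L\in\mathcal F(\kappa,1/2)$. Start with every component equal to 1, which gives $E_0=\mu m$. Discard subiterations that do not move. We may assume $n\le\kappa^{2/3}$, since otherwise there is nothing to prove.

Let $d_t$ be the change in the active subvector. If $E_n\le E_0/2$, then $\|\theta_n\|^2\le m$. The sum of all components has then fallen from $2m$ to at most $\sqrt2\,m$. Thus

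$$\sum_{t<n}\sum_j|d_{t,j}|\ge m/2. \tag{14}$$

Each subproblem is nonnegative and $\frac12$-strongly convex. Both endpoints of a descent step therefore lie within $2\sqrt{E_0}$ of the subproblem minimizer, and so

$$\|d_t\|^2\le16E_0. \tag{15}$$

Consider one step $d$ with gain $a$, and put $\sigma=2/a$. The active gradient is $-d/a$. Hence $L_j$ decreases by exactly $\frac12(\sigma-\lambda_j)d_j^2$, and descent means that $\sum_j(\sigma-\lambda_j)d_j^2\ge0$.

Introduce the weighted loss $W=\sum_j(2-\lambda_j)L_j\ge0$. Twice its decrease in this step equals

$$\sum_j(2-\lambda_j)(\sigma-\lambda_j)d_j^2=\sum_j(\sigma-\lambda_j)^2d_j^2+(2-\sigma)\sum_j(\sigma-\lambda_j)d_j^2.$$

If $\sigma\le2$, the last term is nonnegative by descent. If $\sigma>2$, the left side is at least $\sum_j(2-\lambda_j)^2d_j^2$. Put $\bar\sigma_t=\min\{2/a_t,2\}$. Since $W(\theta_0)\le3E_0/2$, summing over the steps gives

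$$\sum_{t<n}\sum_j(\lambda_j-\bar\sigma_t)^2d_{t,j}^2\le3E_0. \tag{16}$$

Let $\eta=n^{-1/2}$, so that $m\eta\ge1$. The $\lambda_j$ have spacing $1/(2m)$. Comparing the sum of a unimodal function with its integral gives, for each $t$,

$$\sum_j\frac1{\eta^2+(\lambda_j-\bar\sigma_t)^2}\le\frac1{\eta^2}+\frac{2\pi m}\eta\le\frac{8m}\eta.$$

Apply the Cauchy–Schwarz inequality to (14) with the weights $\eta^2+(\lambda_j-\bar\sigma_t)^2$, and use (15) and (16):

$$\frac{m^2}4\le\frac{8mn}\eta\,(16n\eta^2+3)E_0=152\,m^2n^{3/2}\mu.$$

Therefore $n\ge(\kappa/608)^{2/3}\ge\kappa^{2/3}/72$. □

## 5 Concluding Remarks

For seesaw steepest descent with an acceptance test, the best gains halve the excess loss on $\mathcal F(\kappa,\varepsilon)$ in a worst-case number of subiterations of order $\sqrt\kappa+\varepsilon\kappa$. A constant aggressive gain achieves this order. Schedules, line searches, and knowledge of the loss cannot improve it. The benefit of aggressive gains thus depends on a partition and scaling for which the curvature within each subvector is nearly uniform. Faster convergence is not a general property of seesaw: on quadratics, with varying gains and the same acceptance test, its worst case exceeds that of the standard method by a factor of at least order $\kappa^{1/6}/\log\kappa$.

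Several questions remain open. For descent runs on quadratics, the optimal exponent of $\kappa$ lies between $2/3$ and 1. Our lower bounds concern a fixed reduction of the loss and do not determine the best dependence on a small target accuracy. Finally, without the acceptance test, Theorem 3.2(b) shows that a large speedup requires large cumulative increases in the loss, but it does not determine the best rate of such runs.
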